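# The weight ratio returns: limits of deterministic importance weighted kernel learning on a budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Supeesun and Fakcharoenphol showed that the importance weighted Perceptron competes with every linear classifier, and that the factor on the classifier's hinge loss does not depend on the ratio $\theta$ between the largest and smallest weights. We show that this dependence comes back when memory is bounded. We study deterministic learners that store at most $B$ examples and see them only through inner products. Instances lie in a unit ball of unrestricted dimension, and competitors have squared norm at most $C$.

The first result is a threshold at $B=\Theta(C\log^2\theta)$. Fix $\varepsilon>0$ and let $C\ge 90/\varepsilon$. If $B\ge C$ is below a small multiple (depending on $\varepsilon$) of $C\log^2\theta$, every such learner has factor at least $\theta^{1-\varepsilon}$, even when the label determines the weight. Above a large multiple, the optimal factor is $1+\Theta(\sqrt{C/B}\,\log 2\theta)$. Randomized learners achieve a constant factor with $B=O(C)$ for all $\theta$.

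The second result concerns budgets that do not grow with $\theta$. For fixed $C\ge60$ and fixed $B$ above a constant multiple of $C^2$, the optimal factor grows as $\theta^{1-\Theta(1/C)}$. Both results extend to multiclass learning.

## 1 Introduction

In many classification tasks some mistakes cost much more than others. Importance weighted online learning models this by attaching a weight to each example, which the learner pays when its prediction is wrong. A natural goal is a guarantee that does not get worse as the weights become more uneven.

Supeesun and Fakcharoenphol analyzed a Perceptron that scales each update by the weight of the example. Their first bound [9] multiplies the competitor's hinge loss by the weight ratio $\theta$. Their second [10] removes this factor.

With a kernel, that algorithm stores every example on which it errs. The usual remedy is a *budget* on the number of stored examples. For unweighted examples a budget costs little: one proportional to the competitor's squared norm $C$ preserves a constant factor on the hinge loss, even deterministically [8].

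We ask whether the improvement of [10] also survives a budget. For deterministic kernel learners and large $C$, the answer changes abruptly at a budget of order $C\log^2\theta$. Well above this value, the bound of [10] is recovered almost exactly. Well below it, the factor must be $\theta^{1-\varepsilon}$, which is nearly what one gets by ignoring the weights.

The loss of $\varepsilon$ in the exponent is unavoidable. We give a learner that stores $O(C^2)$ examples, however large $\theta$ is, and has factor $O(\theta^{1-\Omega(1/C)})$. The lower bound shows that $1/C$ is the right order for this saving.

### 1.1 Organization

Section 2 gives the model, the earlier results and our theorems. Section 3 proves the lower bound and then presents the algorithms. Section 4 transfers the results to many classes, including the multi-vector and all-pair methods.

## 2 Problem setting

In round $t$ the learner meets an instance $x_t$ and predicts a label $\hat y_t$. It is then told the true label $y_t$ and a weight $c_t$. We normalize so that $\|x_t\|\le1$ and $c_t\in[1,\theta]$. The instances lie in a Euclidean space whose dimension is unrestricted and unknown to the learner. Let $M$ be the set of rounds with a mistake, and put

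$$W=\sum_{t\in M}c_t,\qquad \lambda=\lfloor\log_2\theta\rfloor+1 .$$

Thus $W$ is the total cost, and $2^{\lambda-1}\le\theta<2^\lambda$.

A *kernel learner with budget $B$* keeps an active set $A_t$ of earlier rounds, starting from $A_1=\emptyset$. All it learns about the instance in round $t$ is the list of inner products $\langle x_t,x_s\rangle$ for $s\in A_t\cup\{t\}$. After seeing $y_t$ and $c_t$, it chooses $A_{t+1}\subseteq A_t\cup\{t\}$ with $|A_{t+1}|\le B$.

The learner may remember every number it has been told, compute without limit, and predict by any rule. It knows $\theta$ and the norm bound $C$. Methods that read coordinates, such as explicit weight vectors or random features, are outside this model.

### 2.1 Binary classification

The labels are $\pm1$. The weighted hinge loss of a competitor $u$ is

$$L(u)=\sum_t c_t\,(1-y_t\langle u,x_t\rangle)_+ .$$

For $C\ge1$, the *optimal factor* $\rho(B,C,\theta)$ is the infimum of all $\alpha$ for which some deterministic kernel learner with budget $B$ guarantees

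$$W\le\alpha L(u)+K$$

on every sequence and for every $u$ with $\|u\|^2\le C$. The constant $K$ may depend arbitrarily on $\alpha,B,C,\theta$, but not on the sequence.

### 2.2 Multiclass classification

With labels $1,\dots,k$, a competitor is a tuple $U=(u^1,\dots,u^k)$, with $\|U\|^2=\sum_r\|u^r\|^2$ and

$$L(U)=\sum_t c_t\Big(1-\langle u^{y_t},x_t\rangle+\max_{r\ne y_t}\langle u^r,x_t\rangle\Big)_+ .$$

We write $\rho_k(B,C,\theta)$ for the corresponding optimal factor.

### 2.3 Previous work

The importance weighted Perceptron (IWP) adds $c_ty_tx_t$ to its weight vector after each mistake. In our normalization, with $\|u\|^2\le C$ and $L=L(u)$, its two analyses read as follows.

**Theorem 1 ([9])** *IWP has $W\le\theta L+\theta^3C+\theta^2\sqrt{LC}$.*

**Theorem 2 ([10])** *IWP has $W\le L+\theta C+\sqrt{\theta LC}$.*

Both build on Gentile's analysis [5], and neither limits the number of stored examples.

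Budgets were introduced for unweighted examples by Crammer, Kandola and Singer [3]. The Forgetron of Dekel, Shalev-Shwartz and Singer [4] has a constant factor for $C$ up to order $B/\log B$. The same paper uses orthonormal instances to rule out $C\ge B+1$. Cavallanti, Cesa-Bianchi and Gentile [1] removed the logarithm with a randomized learner.

The closest result to ours is the deterministic Ahpatron of Liao et al. [8]. It has factor $1+O(\sqrt{C/B})$ for unweighted examples when $B\ge\max\{50,16C\}$. Running it with the weights ignored gives $\rho=O(\theta)$. We know of no earlier lower bound on the budget that grows with $\theta$.

Several of our tools come from elsewhere.

- Lemma 1 is a special case of positive semidefinite completion on chordal graphs [6].
- Choosing the relations between discarded items after the fact is also the idea behind lower bounds for comparison-based quantile summaries [2].
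- Both of our algorithms halve sets of vectors by greedy signs, as do Karnin and Liberty [7]. Their merge-and-reduce scheme approximates the mean of $n$ vectors within $\epsilon$ while storing $O(\epsilon^{-2}\log^3(\epsilon^2n))$ of them. Lemma 3 modifies that scheme.
- The randomized learner uses the rejection sampling of Zadrozny, Langford and Abe [11].

### 2.4 Our results

**1. A threshold at budget $C\log^2\theta$.** The main theorem is a lower bound.

**Theorem 3** *Let $B\ge C$. For every integer $\kappa$ with $1\le\kappa\le C/30$,*

$$\rho(B,C,\theta)\ \ge\ \theta^{1-1/\kappa}\,(9\kappa)^{-102\sqrt{B/C}} .$$

*This holds even if all positive examples have weight $1$ and all negative examples have weight $\theta$.*

For $0<\varepsilon<1$ and $C\ge90/\varepsilon$, taking $\kappa=\lceil2/\varepsilon\rceil$ gives

$$\rho\ge\theta^{1-\varepsilon}\qquad\text{whenever}\qquad C\le B\le C\Big(\frac{\varepsilon\log\theta}{204\log(27/\varepsilon)}\Big)^2 .$$

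So below the threshold the factor in Theorem 1 is nearly optimal. A budget larger by a constant factor restores Theorem 2.

**Theorem 4** *Suppose that $\delta=26\lambda\sqrt{C/B}\le1/2$. Some deterministic kernel learner with budget $B$ has*

$$W\le(1-\delta)^{-2}\big(L+\theta C+\sqrt{\theta LC}\big)$$

*for all $u$ with $\|u\|^2\le C$, where $L=L(u)$. Moreover,*

$$1+\tfrac1{2800}\,\lambda\sqrt{C/B}\ \le\ \rho(B,C,\theta)\ \le\ 1+52\,\lambda\sqrt{C/B}.$$

**2. The exponent for a fixed budget.** A budget that is independent of $\theta$ can still save a power of $\theta$.

**Theorem 5** *If $B\ge8450\,C^2$, then $\rho(B,C,\theta)\le8\,\theta^{1-1/(67C)}$.*

Fix $C\ge60$ and $B\ge8450C^2$, and let $\theta\to\infty$. Theorem 3 with $\kappa=\lfloor C/30\rfloor$ gives $\rho=\Omega(\theta^{1-45/C})$. Hence $\rho=\theta^{1-\Theta(1/C)}$.

We have not optimized the constants. For budgets between these regimes our bounds do not always match; see the end of Section 3.2.

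## 3 Importance weighted binary classification

### 3.1 The lower bound

We prove a more general statement, Theorem 6. It implies Theorem 3 and the lower bound in Theorem 4.

The adversary contradicts every prediction and builds the competitor afterwards. This competitor must be negative on the heavy examples and on those the learner keeps for a long time. It must also be positive, with full margin, on all but a polynomially small fraction of the rest.

A *schedule* of length $T$ and width $b$ is a sequence of sets $A_1=\emptyset,A_2,\dots,A_{T+1}$ with $A_{t+1}\subseteq A_t\cup\{t\}$ and $|A_t|\le b$. If $s\in A_t$, then $s\in A_{t'}$ for all $s<t'\le t$.

The first lemma shows that it is enough to find a separate competitor for each round.

**Lemma 1** *Fix a schedule of length $T$, vectors $\xi_1,\dots,\xi_T$ and reals $f_1,\dots,f_T$. Suppose that for each $t$ there is a vector $u_t$ with $\|u_t\|^2\le\Gamma$ and $\langle u_t,\xi_s\rangle=f_s$ for all $s\in A_t\cup\{t\}$. Then there are vectors $x_1,\dots,x_T,u$ with $\|u\|^2=\Gamma$ such that, for all $t$,*

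$$\langle u,x_t\rangle=f_t,\qquad \langle x_t,x_s\rangle=\langle\xi_t,\xi_s\rangle\quad(s\in A_t\cup\{t\}).$$

**Proof:** Add one coordinate, equal to zero on every $\xi_s$, and use it to make $\|u_t\|^2=\Gamma$ for all $t$. Let $R_t$ be the reflection that exchanges $u_t$ and $u_{t+1}$, or the identity if they are equal. For $s\in A_{t+1}$ we have $\langle u_t-u_{t+1},\xi_s\rangle=0$, so $R_t\xi_s=\xi_s$.

Put $P_1=I$, $P_{t+1}=P_tR_t$, $x_t=P_t\xi_t$ and $u=u_1$. Then $P_tu_t=u$ for all $t$. If $s\in A_t$, then $R_s,\dots,R_{t-1}$ all fix $\xi_s$, so $P_t\xi_s=x_s$. Both claims follow because $P_t$ is orthogonal. ∎

We now define the instances. Fix integers $a\ge2$ and $b,d,\kappa\ge1$, and let $J=\kappa d$ and $N=ba^J$. Split $\{1,\dots,N\}$ into consecutive intervals of length $b$. Make these the leaves of a complete $a$-ary tree of depth $J$, and identify each node with the interval below it.

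Take orthonormal vectors $p_s$, one for each index, and $e_I$, one for each node other than the root. Put

$$\eta_s=p_s+\frac1{\sqrt J}\sum_{I\ni s,\ I\ne\text{root}}e_I ,$$

so that $\|\eta_s\|^2=2$.

**Lemma 2** *For every schedule of length $N$ and width $b$ there are numbers $g_1,\dots,g_N\in[0,1]$ with the following properties.*

1. *$g_s=0$ for all $s\in A_{N+1}$.*
2. *For each $t\le N$ there is a vector $v_t$ in the span of the $p_s$ and $e_I$ such that $\|v_t\|^2\le\kappa+5b/d^2$ and $\langle v_t,\eta_s\rangle=g_s$ for all $s\in A_t\cup\{t\}$.*
3. *$g_s=1$ for all but at most $b\,a^d(6\kappa)^{6d}$ indices.*

**Proof:** Say that $s\in I$ *outlives* the node $I$ if $s\in A_{\max I+1}$. At most $b$ indices outlive any node. An index that outlives $I$ also outlives each smaller node containing it.

The *home* $H(s)$ is the smallest node containing $s$ that $s$ does not outlive, or the root if there is none. For a non-root node $I\ni s$, the index $s$ outlives $I$ exactly when $I\subsetneq H(s)$.

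*Construction.* We assign heights $F(I)\in\{0,\dots,d\}$ from the top down, starting with $F(\text{root})=0$. Once $F(I)$ is known, define the *lag* of $s\in I$ by

$$q_I(s)=\begin{cases}F(I)-F(H(s))&\text{if }I\subseteq H(s),\\0&\text{otherwise.}\end{cases}$$

A child $I'$ of $I$ is *crowded* if $\sum_{s\in I'}q_I(s)^2\ge b/d$. It is *raised* if it is not crowded and $F(I)<d$. Set $F(I')=F(I)+1$ for a raised child, and $F(I')=F(I)$ for any other child.

Lags are nonnegative integers. They grow by at most one on entering a raised child, and they do not change on entering any other child. Finally, put

$$g_s=F(H(s))/d .$$

Every index in $A_{N+1}$ has the root as its home, which proves property 1.

*A bound on the lags.* Fix $t$, and let $I_0\supset\dots\supset I_J$ be the nodes containing $t$. For $s\le t$, let $I(s)$ be the smallest of these nodes that contains $s$, and let $q(s)=q_{I(s)}(s)$. We claim that

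$$\sum_{s\le t}q(s)^2\le5b. \tag{1}$$

If $q(s)=1$, then $I(s)\subsetneq H(s)$. So $s$ outlives $I(s)$, and hence $s\in A_{t+1}$. These indices contribute at most $b$.

If $q(s)\ge2$, let $I_i$ be the lowest raised node of the path that contains $s$. Then

$$q(s)=q_{I_i}(s)\le q_{I_{i-1}}(s)+1\le2q_{I_{i-1}}(s).$$

Since $I_i$ is not crowded, the indices assigned to it contribute less than $4b/d$. The path has at most $d$ raised nodes, and (1) follows.

*Property 2.* Let

$$v_t=\frac{\sqrt J}{d}\sum_{i:\ I_i\text{ raised}}e_{I_i}\;-\;\frac1d\sum_{s\le t}q(s)\,p_s .$$

By (1), $\|v_t\|^2\le J/d+5b/d^2$. For $s\le t$ we have $\langle v_t,\eta_s\rangle=(F(I(s))-q(s))/d$. This equals $g_s$ provided that $I(s)\subseteq H(s)$.

We check this inclusion for $s\in A_t\cup\{t\}$. It is clear if $I(s)$ is a leaf. Otherwise $s$ lies in a child $I'$ of $I(s)$ with $\max I'<t$. Since $s\in A_t$, it outlives $I'$. Hence $I'\subsetneq H(s)$, and so $I(s)\subseteq H(s)$.

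*Property 3.* Call a node *low* if its height is less than $d$. Consider the path from the root to a low node of depth $j$. Each step into an uncrowded child raises the height, so there are at most $d-1$ such steps.

If step $i$ enters a crowded child, let $r_i$ be the number of crowded siblings to the left of that child. For all other $i\le J$, put $r_i=0$. Apply (1) to any $t$ in the low node. The siblings just counted are disjoint, and each contributes at least $b/d$ to the sum in (1). Therefore $\sum_ir_i\le5d$.

A low node is thus determined by three pieces of data.

- Its depth $j$ and its set of uncrowded steps. Adding $j+1$ to that set encodes both as a subset of $\{1,\dots,J+1\}$ of size at most $d$. There are at most $(e(J+1)/d)^d\le(6\kappa)^d$ choices.
- The child taken at each uncrowded step. There are at most $a^{d-1}$ choices.
- The vector $(r_1,\dots,r_J)$. There are at most $\binom{J+5d}{5d}\le(e(\kappa+5)/5)^{5d}\le(6\kappa)^{5d}$ choices.

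So there are at most $a^{d-1}(6\kappa)^{6d}$ low nodes. A leaf is the home of at most $b$ indices. An internal node is the home of at most $ab$ indices, since each of them outlives one of its $a$ children. As $g_s<1$ only when $H(s)$ is low, property 3 follows. ∎

**Theorem 6** *Let $\kappa,d\ge1$ be integers. For every deterministic kernel learner with budget $B$, there are arbitrarily long sequences on which it errs in every round, while some $u$ satisfies*

$$\|u\|^2\le3+12\kappa+\frac{120B}{d^2},\qquad L(u)\le(9\kappa)^{6d}\,\theta^{1/\kappa-1}\,W .$$

*In these sequences, positive examples have weight $1$ and negative examples have weight $\theta$.*

**Proof:** Use the tree with $b=2B$ and $a=\lfloor\theta^{1/J}\rfloor+1$. Then $a^J\ge\theta$ and $a^d\le2^d\theta^{1/\kappa}$.

*The sequence.* We play any number of phases. Each phase has its own copy of the vectors $p_s,e_I$, orthogonal to the other copies. One further unit vector $h$, orthogonal to all of them, is shared by the phases.

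Round $s$ of a phase presents the unit vector $\xi_s=(h+\eta_s)/\sqrt3$. If the learner predicts $-1$, the label is $+1$ and the weight is $1$. Otherwise the label is $-1$, the weight is $\theta$, and we call the round *heavy*. The phase ends after $N$ rounds or after $B$ heavy rounds, whichever comes first. In both cases it costs the learner at least $B\theta$.

*The competitor.* Consider a phase with $n\le N$ rounds. For $t\le n+1$, let $A'_t$ consist of those among its first $t-1$ rounds that are heavy or are still stored after its round $t-1$. For $n+1<t\le N+1$, put $A'_t=A'_{n+1}$. This is a schedule of width $2B$. Take $g_s$ and $v_t$ from Lemma 2, and set

$$f_s=2g_s-1,\qquad u_t=\sqrt3\,(2v_t-h).$$

Then $\|u_t\|^2\le3+12\kappa+120B/d^2$.

If $s=t$, or $s$ is an active round of the same phase, then $\langle u_t,\xi_s\rangle=f_s$ by property 2. If $s$ is an active round of an earlier phase, it was stored at the end of that phase. Property 1 then gives $f_s=-1$, and orthogonality gives $\langle u_t,\xi_s\rangle=-1$.

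So Lemma 1 applies to the whole run, with the learner's active sets as the schedule. It yields unit vectors $x_t$ and a single $u$ with $\langle u,x_t\rangle=f_t$. By induction on $t$, the learner receives the same numbers on the $x_t$ as on the $\xi_t$. It therefore keeps the same active sets and again errs in every round.

*The loss.* Heavy rounds belong to $A'_{N+1}$. They have $f_s=-1$ and contribute nothing to $L(u)$. Every other round contributes $2(1-g_s)\le2$. By property 3, a phase contributes at most

$$4B\,a^d(6\kappa)^{6d}\le4\cdot2^d\,B\,\theta^{1/\kappa}(6\kappa)^{6d}\le B\,\theta^{1/\kappa}(9\kappa)^{6d}.$$

Since each phase costs at least $B\theta$, the theorem follows. ∎

**Proof of Theorem 3:** Take $d=\lceil16\sqrt{B/C}\rceil\le17\sqrt{B/C}$. Then $\|u\|^2\le15\kappa+120C/256\le C$. The cost $W$ in Theorem 6 is arbitrarily large, so the additive constant $K$ does not help. Hence $\rho\ge\theta^{1-1/\kappa}(9\kappa)^{-6d}$. ∎

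**Proof of the lower bound in Theorem 4:** The hypothesis gives $B\ge\lambda^2$. We first find arbitrarily long sequences, with a mistake in every round, on which some $u$ has $\|u\|^2\le1400^2B/\lambda^2$ and $L(u)\le W/2$.

If $\lambda\ge60$, use Theorem 6 with $\kappa=2$ and $d=\lfloor\lambda/60\rfloor\ge\lambda/120$. The squared norm is at most $27+120^3B/\lambda^2\le1400^2B/\lambda^2$. Also,

$$L(u)/W\le18^{\lambda/10}\,2^{-(\lambda-1)/2}\le1/2 .$$

If $\lambda<60$, follow [4] and present orthonormal vectors $\xi_t$ of weight $1$, contradicting each prediction. Lemma 1 with $f_s=y_s$ and $u_t=\sum_{s\in A_t\cup\{t\}}y_s\xi_s$ gives $L(u)=0$ and $\|u\|^2\le B+1$. This is within the required bound.

Now let $\sigma=\lambda\sqrt{C/B}/1400\le1$, so that $\|\sigma u\|^2\le C$. Since $L(0)=W$, convexity gives $L(\sigma u)\le(1-\sigma/2)W$. Thus $\rho\ge1+\sigma/2$. ∎

### 3.2 A learner for large budgets

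Write $z_t=y_tx_t$. Our learners predict with the sign of $\langle w,x_t\rangle$ for a current vector $w$. Their analyses use only three facts about a round with a mistake:

$$\|z_t\|\le1,\qquad\langle w,z_t\rangle\le0,\qquad\text{the round adds at least }c_t(1-\langle u,z_t\rangle)_+\text{ to }L(u). \tag{2}$$

The first learner is IWP with its stored examples merged in pairs. The merges proceed gradually and on all levels at once, so that their errors can be balanced against each other.

**Lemma 3** *Let $m\ge10$ be an integer. Vectors $z_i$ with $\|z_i\|\le1$ arrive with weights $c_i\ge1$ whose total is less than $m2^\lambda$. There is a deterministic procedure that stores at most $5m\lambda$ of them and uses only inner products of stored vectors. It maintains a linear combination $w$ of the stored vectors, initially $0$. The $i$th arrival changes $w$ by $c_iz_i+r_i$, where $\|r_i\|\le5c_i\sqrt{\lambda/m}$.*

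**Proof:** Each stored item has a *mass* $\mu$, a *level* $\lfloor\log_2\mu\rfloor$, and a coefficient in $w$. An arriving item gets mass and coefficient $c_i$. A clock, which starts at $0$, then advances continuously by $c_i$.

Level $j$ *ticks* when the clock reaches a positive multiple of $m2^j$. Only levels below $\lambda$ ever tick, and when a level ticks, so do all lower levels. At such a moment we take two steps.

1. Close all open pairs on the ticking levels.
2. Go through the ticking levels from highest to lowest. On each level, group the items into pairs, leaving at most one over, and open these pairs one at a time.

To *open* a pair on level $j$, let $D$ be the sum of the velocities of the pairs now open. Name the two items $(z,\mu)$ and $(z',\mu')$ so that $\langle D,z-z'\rangle\le0$. During the next $m2^j$ units of time, move the coefficient $\mu'$ from $z'$ to $z$ at a constant rate. The *velocity* of the pair is $\mu'(z-z')/(m2^j)$, which has norm at most $4/m$.

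To *close* the pair, delete $z'$, whose coefficient is now zero, and give $z$ the mass $\mu+\mu'$. This item now has level $j+1$.

*Storage.* We show by induction on $j$ that, just after a tick of level $j$, the levels up to $j$ hold mass at most $(2m+8)2^j$. Go back to the previous tick of level $j$, or to the start. The pairs opened on level $j$ at that time have now moved up, and mass never moves down. So the remaining mass has three sources:

- mass that was then below level $j$, which is at most $(m+4)2^j$ by induction;
- one unpaired item of level $j$, with mass less than $2\cdot2^j$;
- items of level at most $j$ that have arrived since, with mass less than $m2^j+2\cdot2^j$.

These add up to the claimed bound. Between ticks only new arrivals add to this mass, so it never exceeds $(3m+10)2^j\le4m2^j$.

Hence each level below $\lambda$ has at most $4m$ items and at most $m+4\le1.4m$ open pairs. Fewer than $m$ items have level $\lambda$ or more. The total is at most $5m\lambda$.

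*Error.* When a pair on level $j$ is opened, all pairs already open have level at least $j$. None of them closes at an earlier tick than the new pair. So, between ticks, each open velocity has a nonpositive inner product with the sum of the older open velocities. Therefore

$$\|D\|^2\le1.4\,m\lambda\cdot(4/m)^2\le25\lambda/m .$$

While the clock advances by $c_i$, the vector $w$ moves with velocity $D$. This gives the bound on $r_i$. ∎

**Proof of the upper bounds in Theorem 4:** Let $m=\lfloor B/(5\lambda)\rfloor$. The hypothesis gives $m\ge10$, and so $m\ge B/(5.5\lambda)$. Put $\beta=5\sqrt{\lambda/m}$.

The learner works in epochs and predicts with the vector $w$ of Lemma 3. It passes each mistake $(z_t,c_t)$ to the procedure, unless that mistake brings the cost of the epoch to $m2^\lambda$ or more. In that case it ends the epoch and discards everything. It knows the inner product of any two stored examples, since the older one was active when the newer one arrived.

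Number the mistakes of an epoch $1,2,\dots$ and write $w_{i+1}=w_i+c_iz_i+r_i$, with $w_1=0$. For a mistake that ends the epoch, take $r_i=0$. By (2), $\|w_{i+1}\|\le(\|w_i\|^2+c_i^2)^{1/2}+\beta c_i$. Induction then gives

$$\|w_{i+1}\|\le\Big(\sum_{l\le i}c_l^2\Big)^{1/2}+\beta\sum_{l\le i}c_l .$$

An epoch of cost $W'$ therefore has $\|\sum_ic_iz_i\|\le\sqrt{\theta W'}+2\beta W'$. A completed epoch has $W'\ge m\theta$, so that $\sqrt{\theta W'}\le W'/\sqrt m$. Summing over the epochs,

$$\Big\|\sum_{t\in M}c_tz_t\Big\|\le\sqrt{\theta W}+11\sqrt{\lambda/m}\;W\le\sqrt{\theta W}+\frac{26\lambda}{\sqrt B}\,W .$$

By (2), $W-L\le\langle u,\sum_{t\in M}c_tz_t\rangle$. Hence

$$(1-\delta)W\le L+\sqrt{\theta CW}. \tag{3}$$

An inequality $W\le X+\sqrt{YW}$ implies $W\le X+Y+\sqrt{XY}$, which gives the stated bound on $W$. Also, $\sqrt{\theta CW}\le\gamma W+\theta C/(4\gamma)$ for every $\gamma>0$. So (3) gives $\rho\le1/(1-\delta)\le1+2\delta$. ∎

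*Smaller budgets.* Let $B\ge52^2C$, and run this learner with the weights truncated at $\theta'=2^{\lfloor\sqrt{B/C}/52\rfloor-1}$. Truncation does not increase $L$, and it reduces $W$ by a factor of at most $\max\{1,\theta/\theta'\}$. Thus

$$\rho\le\max\big\{2,\ 8\theta\,2^{-\sqrt{B/C}/52}\big\}.$$

So exponential decay in $\sqrt{B/C}$, as in Theorem 3, does occur. We do not know whether the base $9\kappa$ in that theorem can be replaced by an absolute constant.

### 3.3 A learner for fixed budgets

The second learner does not try to represent all of its light mistakes. It looks for one short average of mistakes that is close to many other such averages. A competitor that does badly on this average must do badly in many different rounds.

**Proof of Theorem 5:** Let $n=\lceil64C\rceil$ and $Q=\lfloor\theta^{1/(n+2)}\rfloor$. A *bundle* is a list of $n$ vectors $z_t$ from rounds with a mistake, with repetition allowed. We use the same letter for a bundle and its mean.

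*The learner.* The learner works in batches and keeps $w$ fixed during each batch. It has registers $0,1,2,\dots$, all empty at the start of a batch. A register holds at most one bundle, together with a counter.

On a mistake, form the bundle of $n$ copies of $z_t$. If $c_t\ge Q$, the batch ends with this bundle as its output. Otherwise the bundle is offered to register $0$. A bundle $v'$ offered to register $j$ is handled as follows.

- If the register is empty, store $v'$ and set the counter to $1$.
- If it holds $v$ with $\|v-v'\|^2\le8/n$, discard $v'$ and add one to the counter. If the counter reaches $Q$, the batch ends with output $v$.
- If it holds $v$ with $\|v-v'\|^2>8/n$, merge the two into a bundle $v''$. Empty the register and offer $v''$ to register $j+1$.

To merge $(z_1,\dots,z_n)$ and $(z'_1,\dots,z'_n)$, keep one of $z_i,z'_i$ for each $i$. The resulting mean is

$$v''=\frac{v+v'}2+\sum_{i=1}^n\pm\frac{z_i-z'_i}{2n}.$$

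Choose each sign so that the new term has a nonpositive inner product with the sum of everything before it. Then $\|v''\|^2\le\|(v+v')/2\|^2+1/n$.

When a batch ends, its output is added to $w$. An epoch consists of $n$ batches, and $w$ is set to $0$ at the start of each epoch.

*Storage and cost.* By the parallelogram law, a merge gives

$$\|v''\|^2\le\frac{\|v\|^2+\|v'\|^2}2-\frac2n+\frac1n .$$

So every bundle offered to register $j$ has squared norm at most $1-j/n$, and register $n+1$ is never reached. The registers hold at most $n+1$ bundles, and $w$ uses at most $n-1$. A budget of $2n^2\le8450C^2$ is enough.

If $Q=1$, the registers are never used. Otherwise, within $Q$ offers, an empty register either ends the batch or passes a bundle on. If a batch were still running after $Q^{n+1}$ offers to register $0$, then register $n+1$ would have been reached.

Hence a batch has at most $Q^{n+1}$ mistakes of weight below $Q$, and at most one other mistake. Its cost is at most $Q^{n+2}+\theta\le2\theta$.

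*The competitor's loss.* We claim that a batch with output $v$ adds at least

$$Q\big(1-\langle u,v\rangle-\sqrt{8C/n}\big) \tag{4}$$

to $L(u)$. If the batch ends with a mistake of weight at least $Q$, this follows from (2).

Otherwise the counter has counted $Q$ bundles within distance $\sqrt{8/n}$ of $v$. Bundles offered to the same register come from disjoint sets of rounds. Each of the $Q$ bundles has a member $z_t$ with $\langle u,z_t\rangle\le\langle u,v\rangle+\sqrt{8C/n}$. Since $c_t\ge1$, the claim again follows from (2).

Each output $v$ is a mean of mistakes made by the current $w$, so $\langle w,v\rangle\le0$. The $n$ outputs of a completed epoch therefore have a sum of norm at most $\sqrt n$. Summing (4), the epoch adds at least

$$Qn\big(1-(1+\sqrt8)\sqrt{C/n}\big)\ge Qn/2$$

to $L(u)$. Every epoch, completed or not, costs at most $2n\theta$. Thus

$$W\le\frac{4\theta}{Q}\,L(u)+2n\theta .$$

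Finally, $Q\ge\frac12\theta^{1/(n+2)}$ and $n+2\le67C$. ∎

### 3.4 Randomized learners

The lower bound needs determinism, as rejection sampling [11] shows.

**Proposition 1** *Let $B>C$ and $\delta=\sqrt{C/B}$. Some randomized kernel learner with budget $B$ satisfies*

$$\mathbb EW\le(1-\delta)^{-2}\big(L+\theta C+\sqrt{\theta LC}\big)$$

*on every fixed sequence and for every $u$ with $\|u\|^2\le C$, where $L=L(u)$.*

**Proof:** On a mistake, add $z_t$ to $w$ with probability $c_t/\theta$. Reset $w$ to $0$ after every $B$ additions. Let $Z$ be the total number of additions. By (2), the added vectors have a sum of norm at most $Z/\sqrt B+\sqrt Z$. Hence

$$Z-\sum_{t\text{ added}}(1-\langle u,z_t\rangle)_+\le\delta Z+\sqrt{CZ}.$$

We have $\mathbb EZ=\mathbb EW/\theta$, and the sum on the left has expectation at most $L/\theta$. Jensen's inequality now gives (3) with $\mathbb EW$ in place of $W$. ∎

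## 4 Importance weighted multiclass classification

The binary results carry over with no dependence on the number of classes.

**Theorem 7** *For every $k\ge2$ we have $\rho_k(B,C+1,\theta)\ge\rho(B,C,\theta)$. Under their stated hypotheses, the upper bounds of Theorems 4 and 5 and Proposition 1 hold for $k$ classes against all $U$ with $\|U\|^2\le C/2$.*

**Proof:** Given a $k$-class learner, build a binary learner as follows. Show the $k$-class learner the instance $(x_t,1)/\sqrt2$, and predict $+1$ exactly when it predicts class $1$. Report the labels $+1$ and $-1$ as classes $1$ and $2$. The budget is unchanged, and every binary mistake is a multiclass mistake.

For a binary competitor $u$, let $u^1=(u,1)/\sqrt2$, $u^2=(-u,1)/\sqrt2$, and $u^r=0$ for $r>2$. Then $\|U\|^2=\|u\|^2+1$. Put $\phi=y_t\langle u,x_t\rangle$. The true class leads the other of the first two classes by $\phi$, and it leads each remaining class by $(1+\phi)/2$. The hinge loss in round $t$ is therefore $c_t(1-\phi)_+$, and $L(U)=L(u)$. This proves the first claim.

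For the upper bounds, let $w=(w^1,\dots,w^k)$ and predict a class that maximizes $\langle w^r,x_t\rangle$. On a mistake, let $z_t$ have block $x_t/\sqrt2$ in position $y_t$, block $-x_t/\sqrt2$ in position $\hat y_t$, and zeros elsewhere. With $u=\sqrt2\,U$, all three facts in (2) hold. The inner products of the $z_t$ are determined by those of the $x_t$, the labels and the predictions. So the proofs in Sections 3.2–3.4 apply. ∎

These learners use the multi-vector method. As in the equivalence theorem of [10], they also have an all-pair form. With $w^{ij}=w^i-w^j$, the all-pair score of class $r$ is

$$\sum_{j\ne r}\langle w^{rj},x\rangle=k\langle w^r,x\rangle-\sum_j\langle w^j,x\rangle ,$$

which gives the same predictions. The lower bound allows any prediction rule. It therefore also covers Max-Win and every other deterministic scoring scheme, as long as the pairwise kernel classifiers together store at most $B$ examples.

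## References

[1] G. Cavallanti, N. Cesa-Bianchi and C. Gentile. Tracking the best hyperplane with a simple budget Perceptron. *Machine Learning*, 69:143–167, 2007.

[2] G. Cormode and P. Veselý. A tight lower bound for comparison-based quantile summaries. In *PODS*, 2020.

[3] K. Crammer, J. Kandola and Y. Singer. Online classification on a budget. In *NIPS*, 2003.

[4] O. Dekel, S. Shalev-Shwartz and Y. Singer. The Forgetron: a kernel-based Perceptron on a budget. *SIAM Journal on Computing*, 37(5):1342–1372, 2008.

[5] C. Gentile. The robustness of the p-norm algorithms. *Machine Learning*, 53(3):265–299, 2003.

[6] R. Grone, C. R. Johnson, E. M. Sá and H. Wolkowicz. Positive definite completions of partial Hermitian matrices. *Linear Algebra and its Applications*, 58:109–124, 1984.

[7] Z. Karnin and E. Liberty. Discrepancy, coresets, and sketches in machine learning. In *COLT*, 2019. arXiv:1906.04845.

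[8] Y. Liao, J. Li, S. Liao, Q. Hu and J. Dang. Ahpatron: a new budgeted online kernel learning machine with tighter mistake bound. In *AAAI*, 2024. arXiv:2312.07032.

[9] A. Supeesun and J. Fakcharoenphol. Online learning for importance weighted classification (in Thai). In *NCSEC*, pages 798–805, 2007.

[10] A. Supeesun and J. Fakcharoenphol. A better analysis of a Perceptron-based algorithm for multiclass importance weighted online learning. Kasetsart University.

[11] B. Zadrozny, J. Langford and N. Abe. Cost-sensitive learning by cost-proportionate example weighting. In *ICDM*, 2003.
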